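# The shape of projection regression depth and the limits of its fast induced estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The median induced from the projection regression depth (PRD) is computed in practice from elemental fits, the exact fits to $p\ge2$ of the $n$ observations. Zuo (2019) keeps the $p+1$ deepest of them. He then searches their convex hull, or takes one of three fast substitutes: the deepest fit, a plain average, or a weighted average. This article studies the worst-case accuracy of these four procedures, for samples in general position and with the unfitness (UF) evaluated exactly.

For odd $n$, the deepest of all elemental fits has at most $p+1$ times the UF of any fit with no zero residual. For every odd $n\ge 8p^2+20p+7$ this factor is best possible, and no convex combination of the $p+1$ deepest fits improves it. Without the conditions on parity and residuals, $(1+\sqrt5)(p+1)$ is an upper bound. The two averages admit no finite factor. For fixed $p$, none of the four procedures admits one when a growing number $o(n^p)$ of random elemental fits is used.

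The construction behind the examples also identifies the possible local shapes of the UF. A continuous nonnegative function is a locally uniform limit of sample unfitness functions (without their scale factor), divided by constants tending to infinity, if and only if every point minimizes it along some line.

*Keywords:* depth in regression, maximum depth estimator, elemental fit, approximation factor, depth region.

## 1. Introduction

A depth function ranks the candidate values of a parameter, and its maximizer serves as a median. Two such functions are prominent in regression. One is the regression depth of Rousseeuw and Hubert (1999) (RH99). The other is the projection regression depth (PRD) of Zuo (2018) (Z18), which goes back to the P-estimates of Maronna and Yohai (1993) (MY93).

Consider observations $(x_i',y_i)'\in\mathbb R^p$, $i=1,\dots,n$, with $n>p\ge2$. Put $w_i=(1,x_i')'$ and $r_i(\beta)=y_i-w_i'\beta$. For a unit vector $v$ define

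$$
g(\beta,v)=\operatorname*{Med}_{w_i'v\ne0}\ \frac{r_i(\beta)}{w_i'v},\qquad U(\beta)=\sup_{\|v\|=1}|g(\beta,v)|, \tag{1}
$$

where the median of an even number of values is the average of the middle two. The unfitness is $\mathrm{UF}=U/\mathrm{MAD}\{y_i\}$, and $\mathrm{PRD}=1/(1+\mathrm{UF})$. The scale factor affects neither the ranking of fits nor ratios of unfitness, so we work with $U$. A *median* $\beta^*$ is a minimizer of $U$, and a *depth region* is a set $\{U\le\lambda\}$.

A sample is *in general position* (IGP) if any $p$ of the $w_i$ are linearly independent and no $\beta$ has $p+1$ zero residuals. It then has $\binom np$ distinct *elemental fits*, the points with $p$ zero residuals.

Zuo (2019) (Z19) approximates $\beta^*$ from a set of candidate elemental fits. Let $\beta_{(1)},\dots,\beta_{(p+1)}$ be the deepest candidates, in increasing order of $U$, and let $\Delta$ be their convex hull. Four estimators result.

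- $\beta^*_{\Delta}$ minimizes $U$ over $\Delta$. This is the search step of Z19, carried out exactly.
- $\beta^*_{PRD1}=\beta_{(1)}$.
- $\beta^*_{PRD2}$ is the average of $\beta_{(1)},\dots,\beta_{(p+1)}$.
- $\beta^*_{PRD3}$ is their average with weights $\omega(U(\beta_{(i)}))$. With $r_0=U(\beta_{(p-1)})$, the weight is $\omega(r)=1$ for $r\le r_0$, and

$$
\omega(r)=\frac{\exp\{3(2r_0/r-r_0^2/r^2)\}-1}{\exp(3)-1}\qquad\text{for } r>r_0. \tag{2}
$$

In the simulations of Z19 the four have similar accuracy. The restriction to $\Delta$ is justified there by convexity of the depth regions, with reference to Z18. Zuo (2020) (Z20) later observed that $\Delta$ may miss the median and enlarged the search region, but did not quantify the loss.

Elemental approximation has been studied for other criteria. Rousseeuw and Bassett (1991) treated its breakdown point. Hawkins (1993) examined its accuracy for least squares, least median of squares and least trimmed squares. Hawkins and Olive (2002) showed that a fixed number of elemental fits gives inconsistent estimators. Dereziński and Warmuth (2017) obtained a factor $p+1$ for the least squares loss by volume sampling. All these criteria depend on the sizes of the residuals alone, whereas $U$ depends on their signs too. We know of no earlier worst-case bound for the four estimators above.

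This article has two goals. The first is to find what takes the place of convexity, which fails for the sample PRD. The second is to determine how far the four estimators can be from the median.

Section 2 gives the basic construction and characterizes the local shapes of $U$ (Theorem 2.1). Section 3 proves the upper bounds (Theorem 3.1) and the lower bounds (Theorem 3.2), which match for large odd $n$ and comparison fits with no zero residual. Section 4 records what remains open.

## 2. The shape of the PRD

### 2.1. Preliminaries

As is usual for regression depth (RH99; Amenta et al. (2000)), we identify an observation with the hyperplane $\{r=0\}$ in the parameter space, where $r(\beta)=y-w'\beta$. Its *ratio at* $(\beta,v)$ is $r(\beta)/w'v$. This is the signed distance from $\beta$ to the hyperplane along $v$, and it is undefined if the hyperplane is parallel to $v$.

Ratios do not change when $r$ is multiplied by a nonzero constant, so (1) also makes sense for a list of hyperplanes. After an arbitrarily small generic perturbation, any list of more than $p$ hyperplanes comes from a sample IGP.

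Since $g(\beta,-v)=-g(\beta,v)$, we have $U=\sup_v g$. Also,

$$
g(\beta+sv,v)=g(\beta,v)-s\qquad(s\in\mathbb R). \tag{3}
$$

Taking $v$ along $\gamma-\beta$ gives the inequality that underlies the bias bound of MY93:

$$
\|\beta-\gamma\|\le U(\beta)+U(\gamma). \tag{4}
$$

The function $U$ is lower semicontinuous. By (4), it attains its minimum whenever it is finite somewhere.

Call a hyperplane *late at* $(\beta,v,s)$ if its ratio at $(\beta,v)$ is undefined or at least $s$. Equivalently,

$$
r(\beta+sv)\,w'v\ge0. \tag{5}
$$

This condition is closed, jointly in the hyperplane and in $(\beta,v,s)$. The ratio is defined and exceeds $s$ exactly when (5) is strict.

### 2.2. The basic construction

The first lemma adds distant hyperplanes to a given list. In a few chosen directions they shift the median ratio to a chosen order statistic of the list. In the other directions they almost cancel.

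**Lemma 2.1.** Let $\mathcal C$ be a list of $m$ hyperplanes, with repetitions allowed. Suppose that $m$ is odd and $m\ge2q+2p$, where $q\ge1$ is an integer. Let $u_1,\dots,u_J$ be pairwise linearly independent unit vectors, none parallel to a member of $\mathcal C$. Put

$$
G(\beta)=\max_{j}\ \{\text{the $q$th largest ratio of $\mathcal C$ at }(\beta,u_j)\}.
$$

Let $f$ be continuous on a nonempty compact set $K$, and assume that for every $\beta\in K$:

- **(H1)** for each $j$, at most $q-1$ members of $\mathcal C$ are late at $(\beta,u_j,f(\beta))$;
- **(H2)** for each unit $v$, at most $m/2-p$ members of $\mathcal C$ are late at $(\beta,v,f(\beta))$.

Let $R,\varepsilon>0$, and let $n\ge m+J(m+1-2q)$ be odd. Then one can add $n-m$ hyperplanes, all missing the ball $\{\|\beta\|\le R\}$, so that the enlarged list and all lists sufficiently close to it satisfy

$$
U\le f\ \text{ on }K,\qquad U>G-\varepsilon\ \text{ on }\{\|\beta\|\le R\}.
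$$

**Proof:** Since (5) is closed and $K$ is compact, there is a $\delta>0$ such that (H1) remains true when $u_j$ is replaced by any unit $v$ with $\|v-u_j\|<\delta$. Put $\nu=(m+1)/2-q\ge p$ and $N=(n-m)/2\ge J\nu$.

*The added hyperplanes.* We choose $N$ vectors in $\mathbb R^p$. For each $j$, a group of $\nu$ of them is orthogonal to $u_j$ and to no other $u_i$. The remaining ones, called free, are orthogonal to no $u_i$. We require every set of at most $p$ of the vectors to be linearly independent, unless it consists of $p$ vectors of one group.

The vectors can be chosen one at a time. The span of at most $p-1$ earlier vectors contains $u_j^\perp$ only if they are $p-1$ vectors of group $j$. So a new vector of group $j$ has to avoid only finitely many proper subspaces of $u_j^\perp$. Likewise, a free vector has to avoid finitely many proper subspaces of $\mathbb R^p$.

For each vector $a$ add a pair of hyperplanes:

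$$
(\pm a+\eta u_j)'\beta=L\quad\text{if $a$ is in group $j$},\qquad \pm a'\beta=L\quad\text{if $a$ is free}.
$$

Here $\eta\in(0,1)$ is small. The constant $L$ is so large that the residuals $L-w'\beta$ of these hyperplanes are positive on the ball of radius $R$, and at all points $\beta+sv$ used below, which form a bounded set. By (5), an added hyperplane with normal $w$ is then late exactly when $w'v\ge0$.

Call a pair *double at* $v$ if both its members are late. This means $|a'v|\le\eta u_j'v$ for a pair of group $j$, and $a'v=0$ for a free pair.

We claim that, for small $\eta$, if at least $p$ pairs are double at a unit vector $v$, then all the double pairs belong to one group $j$ and $\|v-u_j\|<\delta$. Otherwise take counterexamples with $\eta\to0$, with a fixed set of double pairs, and with directions converging to some $v$. All vectors $a$ of that set are orthogonal to $v$, so any $p$ of them are dependent. Hence they lie in one group $j$ and span $u_j^\perp$. Thus $v=\pm u_j$, and $u_j'v\ge0$ forces $v=u_j$. This is a contradiction.

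*The upper bound.* Let $\beta\in K$ and count the hyperplanes that are late at $(\beta,v,f(\beta))$. If at most $p-1$ pairs are double, then by (H2) the count is at most

$$
(m/2-p)+N+(p-1)<n/2 .
$$

Otherwise the claim applies, and the count is at most $(q-1)+N+\nu=(n-1)/2$. In both cases more than $n/2$ ratios are defined and smaller than $f(\beta)$. Hence $g(\beta,v)<f(\beta)$.

*The lower bound.* Let $\|\beta\|\le R$, and let $j$ attain the maximum in $G(\beta)$. Both members of each pair of group $j$ have $w'u_j>0$. For small $\eta$, so does exactly one member of every other pair. Therefore at least $q+N+\nu=(n+1)/2$ ratios at $(\beta,u_j)$ exceed $G(\beta)-\varepsilon$, and so does $g(\beta,u_j)$.

Each bound came from more than $n/2$ strict inequalities at every point of a compact set. Since $f$ and $G$ are continuous, both bounds persist under small perturbations of the hyperplanes. ∎

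**Lemma 2.2.** Let $u_1,\dots,u_J$ be pairwise linearly independent unit vectors. For each $j$, let $\ell_{j1},\dots,\ell_{jq}$ be affine functions, each constant along $u_j$ and along no other $u_i$. Put

$$
\psi=\max\Big\{0,\ \max_j\min_l\ell_{jl}\Big\}.
$$

Let $K$ be nonempty and compact, and let $\varepsilon>0$. For all large $\Lambda$ there is a sample IGP with

$$
U\le\Lambda(\psi+\varepsilon)\ \text{ on }K,\qquad U(\beta)\ge\Lambda\psi(\beta)-\|\beta\|-1\ \text{ for }\|\beta\|\le\Lambda^2 .
$$

**Proof:** Let $H_{jl}$ be the hyperplane $\Lambda\ell_{jl}(\beta)-u_j'\beta=0$. Its ratio at $(\beta,u_i)$ is

$$
\frac{\Lambda\ell_{jl}(\beta)-u_j'\beta}{u_j'u_i-\Lambda(\nabla\ell_{jl})'u_i}.
$$

For $i=j$ this equals $\Lambda\ell_{jl}(\beta)-u_j'\beta$. For $i\neq j$ it stays bounded on $K$ as $\Lambda\to\infty$.

Let $\mathcal C$ consist of the $H_{jl}$ and of $Jq+4p+1$ fixed hyperplanes through the origin. Choose the latter so that none is parallel to any $u_j$ and any $p$ of their normals are independent. By compactness there is a $c>0$ such that, for each unit $v$, at most $p-1$ of these normals satisfy $|w'v|<c$. The ratios of the others are uniformly bounded on $K$.

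Take $f=\Lambda(\psi+\varepsilon)$ with $\Lambda$ large. In any direction at most $Jq+p-1$ members of $\mathcal C$ are late. Since $m=2Jq+4p+1$, this gives (H2). In the direction $u_j$ only $H_{j1},\dots,H_{jq}$ can be late, and one with the smallest $\ell_{jl}(\beta)$ is not. This gives (H1).

Finally, $G(\beta)\ge\Lambda\max_j\min_l\ell_{jl}(\beta)-\|\beta\|$ and $U\ge0$. Apply Lemma 2.1 with $R=\Lambda^2$ and tolerance $1$, and perturb into general position. ∎

### 2.3. The characterization

**Theorem 2.1.** Let $p\ge2$, and let $\varphi:\mathbb R^p\to[0,\infty)$ be continuous. The following are equivalent.

(i) There are samples IGP, with unfitness functions $U_k$ as in (1), and numbers $\Lambda_k\to\infty$, such that $U_k/\Lambda_k\to\varphi$ uniformly on compact sets.

(ii) Through every $\beta$ there passes a line on which $\varphi\ge\varphi(\beta)$.

**Proof:** Assume (i) and fix $\beta$. For large $k$ choose a unit $v_k$ with $g_k(\beta,v_k)\ge U_k(\beta)-1$. Along a subsequence, $v_k\to v$. By (3),

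$$
U_k(\beta+sv_k)\ge U_k(\beta)-1-|s| .
$$

Dividing by $\Lambda_k$ and passing to the limit gives $\varphi(\beta+sv)\ge\varphi(\beta)$ for all real $s$.

Assume (ii). Fix a closed ball $K$ and $\varepsilon\in(0,1)$. Let $K^+$ be the concentric ball with radius larger by one. Choose $\sigma\in(0,1/\sqrt p)$ such that $\varphi$ changes by at most $\varepsilon$ between points of $K^+$ at distance at most $\sigma\sqrt p$. Let $\gamma_1,\dots,\gamma_J\in K$ be an $\varepsilon\sigma$-net of $K$.

For each $j$ choose a unit $u_j$ such that $\varphi\ge\varphi(\gamma_j)-\varepsilon$ on $(\gamma_j+\mathbb Ru_j)\cap K^+$. By (ii) and uniform continuity, a nonempty open set of directions qualifies. So the $u_j$ can be taken pairwise independent.

Choose an orthonormal basis $e_{j1},\dots,e_{j,p-1}$ of $u_j^\perp$ with no member orthogonal to any $u_i$, $i\ne j$. A generic basis will do. To $u_j$ attach the $q=2p-2$ affine functions

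$$
(\varphi(\gamma_j)+\varepsilon)\big(1\pm e_{jl}'(\beta-\gamma_j)/\sigma\big),\qquad l=1,\dots,p-1,
$$

and let $\psi_j$ be their minimum.

Let $\beta\in K$. If $\|\beta-\gamma_j\|\le\varepsilon\sigma$, then $\psi_j(\beta)\ge(1-\varepsilon)\varphi(\beta)$. On the other hand, if $\psi_j(\beta)>0$, then $\beta$ is within $\sigma\sqrt p$ of a point of $(\gamma_j+\mathbb Ru_j)\cap K^+$. In that case

$$
\psi_j(\beta)\le\varphi(\gamma_j)+\varepsilon\le\varphi(\beta)+3\varepsilon .
$$

Thus the function $\psi$ of Lemma 2.2 satisfies $(1-\varepsilon)\varphi\le\psi\le\varphi+3\varepsilon$ on $K$. Apply that lemma with $K$ increasing to $\mathbb R^p$, with $\varepsilon\to0$, and with $\Lambda$ growing fast enough. ∎

**Corollary 2.1.** Let $A\subset\mathbb R^p$ be finite and nonempty, and let $\varepsilon>0$ and $M>1$. There are a sample IGP and a $\lambda>0$ such that

$$
A\subset\{U\le\lambda\}\subset\{U\le M\lambda\}\subset\{\beta:\operatorname{dist}(\beta,A)<\varepsilon\}.
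$$

Hence depth regions can have arbitrarily many connected components, and every nonempty compact set is a Hausdorff limit of depth regions.

**Proof:** We build a function $\psi$ for Lemma 2.2, with $q=2p-2$. Take a simplex with $A$ in its interior, and let $b_0,\dots,b_p$ be its barycentric coordinates. For each $j$, attach $q$ copies of $-b_j$ to a direction parallel to the facet $\{b_j=0\}$ and to no other facet. Outside some closed ball $K_0$, the function $\max_j(-b_j)$ exceeds a positive multiple of $2+\|\beta\|$.

Each point $\gamma$ of the compact set $\{\gamma\in K_0:\operatorname{dist}(\gamma,A)\ge\varepsilon\}$ lies on a line missing $A$. Let $e_1,\dots,e_{p-1}$ be orthonormal and orthogonal to that line. For small $\sigma$, the open tube on which all the functions $\sigma\pm e_l'(\beta-\gamma)$ are positive has closure disjoint from $A$. Finitely many tubes cover the compact set. Add their directions and functions to the system, rotating the tubes slightly so that the hypotheses of Lemma 2.2 hold.

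After multiplication by a constant, $\psi=0$ on $A$, and $\psi(\beta)\ge2+\|\beta\|$ whenever $\operatorname{dist}(\beta,A)\ge\varepsilon$. Lemma 2.2 with $K=A$ gives $U\le\lambda:=\Lambda/(2M)$ on $A$. It also gives $U(\beta)\ge\Lambda$ when $\operatorname{dist}(\beta,A)\ge\varepsilon$ and $\|\beta\|\le\Lambda^2$. For $\|\beta\|>\Lambda^2$ and large $\Lambda$, the same bound follows from (4). ∎

**Remarks 2.1**

(I) Dividing all responses by $\Lambda$ gives a sample whose unfitness at $\beta/\Lambda$ is $U(\beta)/\Lambda$. Theorem 2.1 therefore lists all continuous shapes that unfitness functions can approach in shrinking neighborhoods of a point.

(II) Condition (ii) is much weaker than quasi-convexity. It holds for the minimum of any $p-1$ continuous quasi-convex functions, and it is preserved by finite maxima.

(III) Z18 assumes that the directional functional is quasi-convex in $\beta$. A median of affine functions need not be. By Corollary 2.1, the sample PRD based on the median need not have convex regions, and it need not decrease along rays from a deepest point.

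## 3. Accuracy of the estimators induced from the PRD

### 3.1. Upper bounds

Although $U$ can be very irregular, it is controlled by any move that keeps the signs of the residuals and does not inflate them much. Carathéodory's theorem supplies such a move.

**Lemma 3.1.** For a sample IGP and any $\beta$, there is an elemental fit $z$ such that $r_i(z)=c_ir_i(\beta)$, with $0\le c_i\le p+1$, for all $i$.

**Proof:** Let $P$ be the set of $\gamma$ for which each $r_i(\gamma)$ is a nonnegative multiple of $r_i(\beta)$. It is a polyhedron that contains $\beta$ and no line, and its vertices are elemental fits. Hence

$$
\beta=\sum_{j=0}^p\mu_jz_j+d,
$$

where the $z_j$ are vertices, the $\mu_j$ are convex weights, and $d$ lies in the recession cone of $P$. We may assume $\mu_0\ge1/(p+1)$.

If $r_i(\beta)\neq0$, the affine function $r_i/r_i(\beta)$ is nonnegative on $P$, so it does not decrease along $d$. Evaluating it at $\beta$ gives $1\ge\mu_0\,r_i(z_0)/r_i(\beta)$. Take $z=z_0$. ∎

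**Theorem 3.1.** Let the sample be IGP, and let all elemental fits be candidates. Let $\hat\beta$ be $\beta^*_{PRD1}$ or $\beta^*_\Delta$. For every $\beta$,

$$
U(\hat\beta)\le\theta\,U(\beta),\qquad\|\hat\beta-\beta\|\le(\theta+1)\,U(\beta),
$$

where one may take

(i) $\theta=p+1$, if $n$ is odd and $\beta$ has no zero residual;

(ii) $\theta=(1+\sqrt5)(p+1)$, in all cases.

**Proof:** We may assume $\lambda:=U(\beta)<\infty$. Let $z$ be as in Lemma 3.1. Since $U(\hat\beta)\le U(z)$, and in view of (4), it suffices to prove $g(z,v)\le\theta\lambda$ for each unit $v$.

Let $k^-\le k^+$ be the two middle ratios at $(\beta,v)$. They coincide if the number of defined ratios is odd. Order statistics are monotone, so

$$
g(z,v)\le(p+1)\,\frac{\max(k^-,0)+\max(k^+,0)}2 . \tag{6}
$$

The right side is at most $(p+1)\lambda$ unless $k^-<0<k^+$, which we now assume. Then the number of defined ratios is even, none of them is zero, and $g(z,v)\le(p+1)k^+/2$.

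We use the following *tilting* argument. The vectors $w_i$ orthogonal to a given unit vector $u$ are linearly independent. If one of them has $r_i(\beta)\ne0$, we can approach $u$ through directions in which its ratio tends to $+\infty$, or to $-\infty$, while the other undefined ratios stay undefined. So adjoining either $+\infty$ or $-\infty$ to the ratios at $(\beta,u)$ gives a list with median in $[-\lambda,\lambda]$.

(i) Since $n$ is odd, some ratio at $(\beta,v)$ is undefined. Adjoining $+\infty$ makes $k^+$ the median. Hence $k^+\le\lambda$.

(ii) Put $\mu=\min(k^+,-k^-)$. Since $k^++k^-\le2\lambda$, we have $k^+\le2\lambda+\mu$. It remains to show that $\mu\le2\sqrt5\,\lambda$.

Let $I=\{i:r_i(\beta)=0\}$. No ratio at $(\beta,v)$ is zero, so $w_i'v=0$ for all $i\in I$, and $|I|\le p-1$. Thus there is a two-dimensional subspace $E$ that contains $v$ and is orthogonal to all but at most one of these $w_i$.

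For $i\notin I$, let $t_i$ be the orthogonal projection of $w_i/r_i(\beta)$ on $E$. Then $|t_i'v|\le1/\mu$. Let $t_*\neq0$ be a longest $t_i$, and let $u\in E$ be a unit vector orthogonal to $t_*$.

The list of ratios at $(\beta,u)$ contains at most one zero, and tilting applies to it. In particular, it has at least two entries. If its length is even, both middle entries lie in $[-\lambda,\lambda]$. If its length is odd, the middle entry lies in $[-\lambda,\lambda]$, and if that entry is zero, the next one lies in $(0,2\lambda]$.

In every case some nonzero ratio has absolute value at most $2\lambda$. So $\lambda>0$, and for some $i\notin I$,

$$
\|t_*\|\ge|t_i'u|\ge1/(2\lambda).
$$

Write $v=\alpha_1u+\alpha_2t_*/\|t_*\|$. Then

$$
|\alpha_2|\,\|t_*\|=|t_*'v|\le\frac1\mu,\qquad|\alpha_1|\,|t_i'u|\le|t_i'v|+|\alpha_2|\,\|t_i\|\le\frac2\mu .
$$

Hence $1=\alpha_1^2+\alpha_2^2\le(16+4)\lambda^2/\mu^2$, as required. ∎

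**Remarks 3.1**

(I) Take $\beta$ to be the true parameter. By (4), the error of the median is at most $2U(\beta)$. Any rate or error bound derived in this way for samples IGP carries over to $\beta^*_{PRD1}$, at the cost of a factor of order $p$.

(II) If $n$ is odd and all ratios in direction $v$ are defined, (6) gives $|g(z,v)|\le(p+1)|g(\beta,v)|$ for every $\beta$. So the factor $p+1$ also holds when $U$ is replaced by the maximum over a fixed set of such directions.

(III) General position cannot be dropped from (ii). If the observations come in pairs $(x_i',\pm1)'$, then $U(0)=0$, while every elemental fit has $U>0$ by (4).

### 3.2. An example

We now build samples whose deepest points lie in a tiny ball, with many elemental fits of moderate unfitness far from it. Write $\beta=(\beta_0,\xi')'$, with intercept $\beta_0$, and put $e=(1,0,\dots,0)'$.

**Proposition 3.1.** Let $D\ge2$ and $0<\varepsilon\le1/20$. Let $\kappa_0,\dots,\kappa_p\in[1,2D]$ satisfy $\sum_j1/\kappa_j\ge1$. Let $N_0\ge p+1$ be an integer, and let $n$ be odd with

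$$
n\ge(2p+4)N_0+6p^2+14p+3. \tag{7}
$$

Define the convex set

$$
\Gamma=\{\beta:\ \|\beta\|\le D+1+3\varepsilon,\ \ \beta_0\ge D+1-2\varepsilon\}.
$$

There are a closed ball $B$ about the origin with radius less than $\varepsilon$, and a simplex in $B$ with barycentric coordinates $b_0,\dots,b_p$, such that the following hold on a nonempty open set of samples IGP of size $n$. Here $\Phi=\max_j\kappa_jb_j$.

(a) $U>\min(\Phi,2D)-\varepsilon$ on $B$, and $\min_BU\le1+\varepsilon$.

(b) $B$ contains exactly $p+1$ elemental fits $z_0,\dots,z_p$, and $|U(z_j)-\kappa_j|\le2\varepsilon$. A point of $B$ at which all $b_j>\varepsilon$ has no zero residual.

(c) $U\ge D-4\varepsilon$ on $\Gamma$, and $U>D+\varepsilon$ outside $B\cup\Gamma$.

(d) At least $\binom{N_0}p$ elemental fits lie in $\Gamma$ and have $U\le D+\varepsilon$.

**Proof:** We apply Lemma 2.1 with $q=p+2$, with $p+1$ directions, and with $m=2N_0+8p+3$. Its condition on $n$ is then (7). Three small parameters $\tau$, $\rho$ and $h$ are chosen in that order.

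*Step 1: the directions.* Let $\Omega$ be the set of unit vectors whose first coordinate exceeds $D/(D+\varepsilon)$ and whose other coordinates are positive. There are a simplex $S$ with $0$ in its interior and vectors $u_0^0,\dots,u_p^0\in\Omega$ such that $u_j^0$ is parallel to the $j$th facet of $S$ and to no other.

To see this, start with any simplex about $0$ and any vectors with this parallelism property. After sign changes, the vectors have positive inner products with a common vector. Stretch space along that vector, rotate, and normalize to bring them all into $\Omega$. The parallelism property also makes the $u_j^0$ pairwise independent.

*Step 2: three families of hyperplanes.* Put $a_i=(i,i^2,\dots,i^{p-1})'$. Any $p-1$ of the $a_i$ are independent, and so are any $p$ of the vectors $(1,a_i')'$. Take

- $p+1$ *stoppers*, all equal to $\{\beta_0=2D+1\}$;
- $N_0$ *decoys* $\{a_i'\xi=\tau(\beta_0-D-1)\}$, for $1\le i\le N_0$;
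- $N_0+6p+1$ *absorbers* $\{a_i'\xi=\tau^i(\beta_0-1)\}$, for $1\le i\le N_0+6p+1$.

None of them contains $0$. Any $p$ decoys meet exactly at the point $\zeta=(D+1)e$.

At $(0,u_j^0)$ and at $(\zeta,u_j^0)$, the ratios of all decoys and absorbers tend to $0$ with $\tau$. For small $\tau$ they are defined and less than $1$. The ratio of a stopper at $(\zeta,u_j^0)$ is less than $D+\varepsilon$, by the definition of $\Omega$.

We claim that, for small $\tau$ and every unit $v=(v_0,\bar v')'$, at most $p-1$ absorbers are late at $(0,v,1+\varepsilon)$, and at most $p-1$ are late at $(\zeta,v,D+\varepsilon)$.

Absorber $i$ has normal $(-\tau^i,a_i')'$. Its residual is $-\tau^i$ at $0$ and $D\tau^i$ at $\zeta$. In either case, lateness implies

$$
a_i'\bar v=\tau^i\vartheta_i\quad\text{for some }\vartheta_i\text{ with }\ |\vartheta_i-v_0|\le D/(D+\varepsilon).
$$

Suppose that this holds for $p$ indices. Then $|\vartheta_i|\le2$, so $\|\bar v\|=O(\tau)$ and $|v_0|=1-O(\tau^2)$. Hence the $|\vartheta_i|$ are bounded away from zero for small $\tau$.

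These $p$ vectors $a_i\in\mathbb R^{p-1}$ satisfy a fixed nontrivial relation $\sum\alpha_ia_i=0$. Therefore $\sum\alpha_i\tau^i\vartheta_i=0$. This is impossible for small $\tau$, because the nonzero term of lowest order dominates. There are finitely many index sets, so the claim follows. Fix $\tau$.

*Step 3: the facets.* Write the barycentric coordinates of $S$ as $\pi_j+d_j'\beta$. Those of the simplex $hS$ are

$$
b_j(\beta)=\pi_j+d_j'\beta/h .
$$

Add the $p+1$ *facets* $\{b_j=0\}$. This completes the list $\mathcal C$, which has $m$ members.

Choose unit vectors $u_j$ with $d_j'u_j=-h/\kappa_j$ and $u_j\to u_j^0$ as $h\to0$. The ratio of facet $l$ at $(\beta,u_j)$ is

$$
-\frac{h\pi_l+d_l'\beta}{d_l'u_j}=\begin{cases}\kappa_jb_j(\beta),&l=j,\\ O(h+\|\beta\|),&l\ne j.\end{cases} \tag{8}
$$

Let $B$ and $B'$ be the closed balls of radius $\rho<\varepsilon$ about $0$ and $\zeta$. Take $\rho$ small, and then $h$ small, so that:

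- the ratio bounds and the claim of Step 2 hold with $0$, $\zeta$ and $u_j^0$ replaced by any point of $B$, any point of $B'$ and $u_j$ (for the claim, use the closedness of (5) and the compactness of the sphere);
- the ratios in (8) with $l\ne j$ are less than $1$ on $B$;
- the $u_j$ lie in $\Omega$, are pairwise independent, and are parallel to no member of $\mathcal C$;
- the facets are the only members of $\mathcal C$ that meet $B$;
- $hS$ lies in the interior of $B$, and $\Phi\ge2D$ outside $B$.

*Step 4: applying Lemma 2.1.* Let $K=B\cup B'$. Put $f=\max(1,\Phi)+\varepsilon$ on $B$, and $f=D+\varepsilon$ on $B'$.

In the direction $u_j$, only the $p+1$ stoppers can be late from a point of $B$. Only the $p+1$ facets can be late from a point of $B'$. This is (H1). In an arbitrary direction, the number of late members is at most

$$
2(p+1)+N_0+(p-1)\le m/2-p .
$$

This is (H2).

The stoppers together with facet $j$ are $q$ hyperplanes. If $\beta_0\le2D+1$, the ratio of a stopper at $(\beta,u_j)$ is at least $2D+1-\beta_0$. With (8), this gives $G\ge\min(\Phi,2D+1-\beta_0)$ at such points. Lemma 2.1, with $R=2D+1$, yields

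$$
U\le f\ \text{ on }B\cup B',\qquad U(\beta)>\min\{\Phi(\beta),\,2D+1-\beta_0\}-\varepsilon\ \text{ for }\|\beta\|\le2D+1 . \tag{9}
$$

We take all samples IGP that are sufficiently close to the enlarged list.

*Step 5: the conclusions.* The point $\beta^\circ\in hS$ with $b_j$ proportional to $1/\kappa_j$ has $\Phi(\beta^\circ)\le1$. So $U(\beta^\circ)\le1+\varepsilon$, and (a) follows from (9).

Only the perturbed facets meet $B$. They produce one elemental fit near each vertex of $hS$, and $\Phi=\kappa_j$ at the $j$th vertex. For small perturbations, this and (9) give (b). Any $p$ perturbed decoys meet in $B'\subset\Gamma$, which gives (d).

For $\beta\in\Gamma$, inequality (4) gives

$$
U(\beta)\ge\|\beta-\beta^\circ\|-1-\varepsilon\ge D-4\varepsilon .
$$

Finally, suppose that $\beta\notin B$ and $U(\beta)\le D+\varepsilon$. By (4), $\|\beta\|\le D+1+3\varepsilon$. Since $\Phi(\beta)\ge2D$, the lower bound in (9) forces $2D+1-\beta_0<D+2\varepsilon$. Hence $\beta\in\Gamma$, which proves (c). ∎

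### 3.3. Lower bounds

All four estimators lie in $\Delta$, the convex hull of the $p+1$ deepest candidates.

**Theorem 3.2.** Let $p\ge2$, let $n\ge8p^2+20p+7$ be odd, and let $\delta,M>0$.

(i) Let all elemental fits be candidates. On a nonempty open set of samples IGP, every median $\beta^*$ has positive unfitness and no zero residual, and every $\hat\beta\in\Delta$ satisfies

$$
U(\hat\beta)>(p+1-\delta)\,U(\beta^*),\qquad\|\hat\beta-\beta^*\|>(p+2-\delta)\,U(\beta^*).
$$

Thus both constants in Theorem 3.1(i) are best possible.

(ii) Let all elemental fits be candidates. On a nonempty open set of samples IGP,

$$
\min\{U(\beta^*_{PRD2}),\,U(\beta^*_{PRD3})\}>M\,U(\beta^*_{PRD1})>0 .
$$

(iii) Let the candidates come from $N_\beta$ independent, uniformly drawn $p$-subsets. For each such $n$ there is a sample IGP on which

$$
P\big\{U(\beta^*_{PRD1})>M\,U(\beta^*)\big\}\ge1-N_\beta\Big/\binom np .
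$$

Let $n\to\infty$ along these samples, with $p$ and $M$ fixed, $N_\beta\to\infty$ and $N_\beta=o(n^p)$. Then, with probability tending to one, every $\hat\beta\in\Delta$ has both $U(\hat\beta)$ and $\|\hat\beta-\beta^*\|$ larger than $M\,U(\beta^*)$.

**Proof:** Use Proposition 3.1 with the largest $N_0$ allowed by (7). The assumption on $n$ gives $N_0\ge p+1$, and so $\binom{N_0}p\ge p+1$.

(i) Take all $\kappa_j=p+1$ and $D=p+1-4\varepsilon$, with $\varepsilon<\min\{1/20,\,1/(3p+1)\}$. By (b), $U(z_j)\ge D+2\varepsilon$. By (c) and (d), the $p+1$ deepest elemental fits therefore lie in $\Gamma$. Hence $\Delta\subset\Gamma$, and $U\ge p+1-8\varepsilon$ on $\Delta$.

A median has $U(\beta^*)\le1+\varepsilon$, so it lies in $B$ by (c). Since $\Phi\ge1$ everywhere, (a) gives $U(\beta^*)>1-\varepsilon$. It also gives $\Phi(\beta^*)<1+2\varepsilon$. The $b_j$ sum to one, so

$$
b_j(\beta^*)>1-\frac{p(1+2\varepsilon)}{p+1}>\varepsilon\qquad\text{for every }j .
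$$

By (b), $\beta^*$ has no zero residual. Its distance from $\Gamma$ is at least $D+1-3\varepsilon=p+2-7\varepsilon$. Both inequalities follow when $\varepsilon$ is small.

(ii) Take $\varepsilon=1/20$, $\kappa_0=1$ and $\kappa_1=\dots=\kappa_p=2D$, with $D$ large. Then $\beta^*_{PRD1}=z_0$ and $|U(z_0)-1|\le2\varepsilon$. The next $p$ deepest fits lie in $\Gamma$. Each has unfitness at most $D+\varepsilon$ and intercept at least $D+\varepsilon$.

For $0\le x\le1$ we have $\exp\{3(2x-x^2)\}-1\ge3x$. Since $\exp(3)-1<21$, (2) gives

$$
\min\{1,\,r_0/(7r)\}\le\omega(r)\le1 .
$$

Also $r_0\ge U(z_0)\ge1-2\varepsilon$. So each of the $p$ fits in $\Gamma$ has weight at least $(1-2\varepsilon)/\{7(D+\varepsilon)\}$. The same is true of the unit weights in $\beta^*_{PRD2}$. The intercept of either average is therefore at least

$$
\frac{p(1-2\varepsilon)/7-\varepsilon}{p+1}>\varepsilon .
$$

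Both averages thus lie outside $B$, and by (c) their unfitness is at least $D-4\varepsilon$. Take $D$ large.

(iii) Use the samples of (ii). Every median lies in $B$ and has unfitness at most $1+\varepsilon$. Every elemental fit other than $z_0$ has $U\ge D-4\varepsilon$. The fit $z_0$ is drawn with probability at most $N_\beta/\binom np$. This proves the first assertion.

A single draw gives one of the fits in (d) with probability at least $\binom{N_0}p/\binom np$, which tends to $(2p+4)^{-p}$. So, with probability tending to one, at least $p+1$ distinct such fits are drawn and $z_0$ is not. On this event $\Delta\subset\Gamma$. Every point of $\Gamma$ has unfitness at least $D-4\varepsilon$, and its distance from $B$ is at least $D+1-3\varepsilon$. ∎

**Remarks 3.2**

(I) The sample size in (i) and (ii) does not depend on $\delta$ or $M$. In simple regression, $n=79$ is enough. Because the sets of samples are open, the failures do not rest on ties.

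(II) In (i) the $\binom{N_0}p$ deepest fits all lie in $\Gamma$. For fixed $p$, they form a positive fraction of all elemental fits. Even an exact search over their convex hull cannot improve the factor $p+1$.

(III) Z19 anticipates a high breakdown point for the three fast estimators. This is correct when all elemental fits are candidates, by an argument of the type used by Rousseeuw and Bassett (1991). Replace fewer than $n/2-p+1$ points of a sample IGP. In each direction, all but $p-1$ of the retained points have $|w_i'v|$ bounded away from zero. So $U$ is bounded at every elemental fit of retained points, uniformly in the replacements. The $p+1$ deepest fits then have bounded unfitness, and by (4) the hull $\Delta$ stays bounded. Theorem 3.2(ii) shows that this property gives no control over the approximation factor.

## 4. Concluding remarks

Convexity of the depth regions is not available as a basis for computing the PRD median. Under magnification, the only constraint on a continuous limiting shape is the line condition of Theorem 2.1.

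The deepest elemental fit nevertheless has a guarantee on every sample in general position. For odd $n\ge8p^2+20p+7$, and against fits with no zero residual, its exact worst-case factors are $p+1$ for unfitness and $p+2$ for distance. Searching the hull of the deepest fits does not improve these factors. Averaging those fits can destroy the unfitness guarantee, and so can examining only a vanishing fraction of the elemental fits.

The results have three limitations.

- For even $n$, or against fits with a zero residual, we have only the upper bound $(1+\sqrt5)(p+1)$. We do not know the best constant.
- The lower bounds assume that $U$ is evaluated exactly. They do not cover an exact search over the larger regions proposed in Z20, although Corollary 2.1 shows that the objective of such a search can have many well separated local minima.
- The examples contain many high leverage points and very large residuals. They describe the worst case, and they do not contradict the simulations of Z19 at normal and contaminated normal models.
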